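# MINIMAX ESTIMATION FOR VARYING COEFFICIENT MODELS WITH ARBITRARY VISIT SCHEDULES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately Hölder smooth coefficient functions can be estimated in a longitudinal varying coefficient model when the visit times of a subject are arbitrary. Subjects are independent, visit times are noninformative, covariates are bounded and nondegenerate, and errors have bounded variance but unrestricted within-subject covariance. For every such design, fixed or random, and every known smoothness $s>0$, we determine the minimax error at a point, in $L_2$ and in the supremum norm, up to constants that depend on neither the design nor the sample size. The integrated risk is of order $\int\inf_h[h^{2s}+\{1+N(t,h)\}^{-1}]\,dt$, where $N(t,h)$ is the expected number of subjects seen within distance $h$ of $t$. The extension of the rate theorem of Huang, Wu and Zhou (2004) to deterministic and dependent times is shown to fail when the number of visits grows. For time-invariant covariates and subject effects that are mean-square Hölder of order $\alpha\le\min(s,1)$, we also find the best rate among designs with a given number of visits and length of follow-up. In that setting least squares splines that ignore the correlation can lose a power of the sample size.

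*Key words and phrases:* Dependent observation times, lower bounds, minimax risk, repeated measurements, staggered entry, varying coefficient models.

## 1. Introduction

In a longitudinal study each of $n$ subjects is examined on several occasions, and these occasions are usually tied to one another by a protocol. Write $t_{i1},\ldots,t_{in_i}\in[0,1]$ for the visit times of subject $i$, $Y_{ij}$ for the response at $t_{ij}$, and $X_i(t)=(X_{i0}(t),\ldots,X_{iL}(t))'$ for the covariates. The varying coefficient model (Hoover, Rice, Wu and Yang (1998)) is
$$
Y_{ij}=X_i'(t_{ij})\beta(t_{ij})+Z_i(t_{ij})+e_{ij},\tag{1.1}
$$
where $\beta=(\beta_0,\ldots,\beta_L)'$ is unknown, $Z_i$ is a centered process specific to the subject, and the $e_{ij}$ are measurement errors.

Huang, Wu and Zhou (2004) fitted (1.1) by least squares in a spline space $\mathbb G$ with $K$ knot intervals. Their rate theorem needs only a variance bound on the errors. For $n_i\equiv m$ independently sampled times and coefficients of smoothness $s$, it bounds the squared $L_2$ error by $O_P\{1/n+K/(nm)+K^{-2s}\}$. Their Remarks 3.1 and 3.2 assert the same bound for deterministic or dependent times, provided that
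$$
M_1\int_0^1g^2\le\frac1n\sum_i\frac1{n_i}\sum_jg^2(t_{ij})\le M_2\int_0^1g^2,\qquad g\in\mathbb G.\tag{1.2}
$$
They show that (1.2) holds if the pooled distribution function of the times is within $o(1/K)$ of the uniform one.

Later work on optimal rates has concentrated on two designs. For a mean curve, Cai and Yuan (2011) obtained the minimax rates $1/n+(nm)^{-2s/(2s+1)}$ for independent times and $1/n+m^{-2s}$ for a common grid. Developments include Zhang and Wang (2016), Law and Ritov (2021), Berger, Hermann and Holzmann (2023), Gupta and Sriperumbudur (2026) and Li (2026). Short observation windows appear in Dawson and Müller (2018) and Lin, Wang and Zhong (2021), where the main targets are dynamics and the covariance.

For independent observations, rates that follow the local concentration of the design were studied by Guerre (2000), Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2024), under restrictions on the smoothness or the design. With fixed regressors and Gaussian errors of known covariance, the pointwise risk is characterized by an infinite-dimensional modulus of continuity (Donoho (1994), Armstrong and Kolesár (2018)). We know of no explicit evaluation for all designs and all $s$, even with one observation per subject.

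This paper gives such an evaluation for (1.1), under the covariate and error assumptions of Huang et al. (2004). No density, spacing or doubling condition is imposed on the times. The lower bounds use an error process that hides a given perturbation from each subject. The upper bounds rest on an approximation lemma that controls the bias of a local polynomial fit however ill-conditioned the design is. One consequence is that, for the same $m$ and the same uniform marginal law of the times, every exponent between $2s/(2s+1)$ and $1$ occurs as a minimax exponent. Hence no estimator can deliver the asserted rate uniformly under (1.2) alone.

Section 2 constructs the estimator, and Section 3 states the three general theorems. Section 4 treats staggered entry, the least squares spline, and short follow-up with smooth errors. Proofs are collected in the Appendix.

## 2. The Estimation Method

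### 2.1. Local information in a design

The *schedule* of subject $i$ is the finite list $(t_{i1},\ldots,t_{in_i})$. Its length and entries may be random, ties are allowed, and a maximum over an empty list is zero. The *design* is the collection of the laws of the $n$ schedules. Fixed times are a special case.

Fix $s>0$ and put $r=\lceil s\rceil-1$. Let $\varphi$ be infinitely differentiable, with $0\le\varphi\le1$, $\varphi=1$ on $[-1/2,1/2]$ and $\varphi=0$ outside $(-1,1)$. For $t\in[0,1]$ and $0<h\le1$, set
$$
u_{ij}=(t_{ij}-t)/h,\qquad z(u)=\varphi(u)(1,u,\ldots,u^r)',\qquad z_{ij}=z(u_{ij}).
$$
For $p=(p_0,\ldots,p_r)'$, define
$$
\mathcal I_{t,h}(p)=|p|^2+\sum_{i=1}^nE\max_j(p'z_{ij})^2.\tag{2.1}
$$
Independent errors would call for a sum over $j$ in (2.1). The maximum accounts for unrestricted correlation. Let
$$
\lambda(t,h)=\min_{|p|=1}\mathcal I_{t,h}(p),\qquad v(t,h)=\max_{p\ne0}\frac{p_0^2}{\mathcal I_{t,h}(p)}.
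$$
The function $\lambda$ is continuous and lies between $1$ and $n+1$. Therefore the equation
$$
h^{2s}\lambda(t,h)=1\tag{2.2}
$$
has a smallest solution $b(t)\in(0,1]$. Put $v(t)=v(t,b(t))$, and note that $v(t)\le b(t)^{2s}$. We write $\hat\lambda$, $\hat b$ and $\hat v$ for the same quantities computed from the observed times, that is, without the expectation in (2.1).

### 2.2. Thinning and least squares estimation

For each subject, consider the subsets of $\{z_{ij}\}_j$ that are bases of its linear span. Keep one whose parallelepiped has the largest volume, breaking ties by a fixed rule, and call its index set $F_i$. This is the classical construction of an Auerbach basis. At most $r+1$ visits are kept. By Cramer's rule every $z_{ij}$ is a combination of the retained vectors with coefficients in $[-1,1]$. Hence $A_i=\sum_{j\in F_i}z_{ij}z_{ij}'$ satisfies
$$
\frac1{r+1}\max_j(p'z_{ij})^2\le p'A_ip\le(r+1)\max_j(p'z_{ij})^2.\tag{2.3}
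$$

Let $\hat\gamma=(\hat\gamma_{lk})$ minimize
$$
\sum_{i=1}^n\sum_{j\in F_i}\varphi^2(u_{ij})\Big\{Y_{ij}-\sum_{l=0}^L\sum_{k=0}^rX_{il}(t_{ij})\gamma_{lk}u_{ij}^k\Big\}^2+|\gamma|^2,\tag{2.4}
$$
and set $\hat\beta_l(t;h)=\hat\gamma_{l0}$. Our estimator is $\hat\beta_l(t)=\hat\beta_l(t;\hat b(t))$. It uses $s$, but needs no knowledge of the design, the covariate law or the error covariance.

## 3. Minimax Theory

Fix $L\ge0$ and $M\ge1$. We work under the following conditions, with all processes jointly measurable.

(C1) The $n$ schedules are independent of one another. The schedules, the $X_i$, the $Z_i$ and the $e_{ij}$ form four independent families.

(C2) The $X_i$ are i.i.d., with $X_{i0}\equiv1$ and $|X_{il}(t)|\le M$. The eigenvalues of $E\{X_i(t)X_i'(t)\}$ are at least $1/M$ for all $t$.

(C3) The $Z_i$ are i.i.d., with $EZ_i(t)=0$ and $EZ_i^2(t)\le M$ for all $t$. The $e_{ij}$ are i.i.d., with mean zero and variance at most $M$.

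(C4) Each $\beta_l$ and its first $r$ derivatives are bounded by $M$, and $|\beta_l^{(r)}(t)-\beta_l^{(r)}(t')|\le M|t-t'|^{s-r}$.

Fix a design and an index $l$. Define
$$
R(t)=\inf_{\check\beta}\sup E\{\check\beta(t)-\beta_l(t)\}^2,\qquad R=\inf_{\check\beta}\sup E\int_0^1(\check\beta-\beta_l)^2.
$$
The infima are over all estimators. The suprema are over $\beta$ and the laws of the covariates and errors allowed by (C1)–(C4). The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$, $L$, $M$ and $\varphi$, unless stated otherwise.

**Theorem 1.** (Pointwise Risk) *Under* (C1)–(C4), *for every $n$, every design and every $t\in[0,1]$,*
$$
R(t)\asymp\sup E\{\hat\beta_l(t)-\beta_l(t)\}^2\asymp v(t).
$$

Thus a single estimator is minimax, up to a constant, at all points and for all designs. After integration the answer becomes simpler. Let $N(I)$ be the expected number of subjects with at least one visit in the interval $I$, and let $N(t,h)=N((t-h,t+h))$.

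**Theorem 2.** (Integrated Risk) *Under* (C1)–(C4), *for every $n$ and every design,*
$$
R\asymp\int_0^1v(t)\,dt\asymp\int_0^1\inf_{0<h\le1}\Big\{h^{2s}+\frac1{1+N(t,h)}\Big\}\,dt,
$$
*and $\hat\beta_l$ attains this order.*

For the supremum norm, divide $[0,1]$ into $J$ equal cells $I_1,\ldots,I_J$ and put
$$
\Xi(J)=\sum_{\nu=1}^J\exp\{-J^{-2s}N(I_\nu)\}.
$$
Let $J_*$ be the largest power of two with $\Xi(J_*)\le1/2$, and let $J_*=1$ if there is none.

**Theorem 3.** (Uniform Error) *Assume* (C1)–(C4) *and let $0<\eta<1$. There are constants $c,C>0$, depending also on $\eta$, such that for every $n$ and every design,*
$$
\inf_{\check\beta}\sup P(\|\check\beta-\beta_l\|_\infty>CJ_*^{-s})\le\eta,\qquad
\inf_{\check\beta}\sup P(\|\check\beta-\beta_l\|_\infty\ge cJ_*^{-s})\ge1-\eta.
$$

Consequently, the narrowest band of fixed width with a prescribed coverage throughout the model has width of order $J_*^{-s}$.

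**Remark 3.1.** The upper bounds use only two error moments. Each lower bound uses one Gaussian error law, chosen for the design (and for $t$ in Theorem 1), and remains valid if that law is revealed.

**Remark 3.2.** For $m$ independent uniform times, $N(t,h)\asymp n\min(1,mh)$. For a common grid of spacing $1/m$, $N(t,h)$ is $n$ or $0$ according as $h$ does or does not exceed the distance from $t$ to the grid. Theorem 2 then returns the two rates of Cai and Yuan (2011).

**Remark 3.3.** When $s>1$, the last integrand in Theorem 2 need not have the order of the pointwise risk. Take $L=0$, $s=2$ and the common grid $\{0,1/m,\ldots,1\}$, and let $t$ be at distance $\Delta$ from the grid. The integrand is of order $1/n+\Delta^4$. A small multiple of $m^{-2}\sin(\pi mt)$ satisfies (C4) and vanishes at all visits, so $R(t)\gtrsim\Delta^2/m^2$. This is why Theorem 1 needs the polynomials in (2.1).

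## 4. Dependent Observation Times

### 4.1. Staggered entry

Suppose all subjects follow one protocol $\{a_1,\ldots,a_m\}$ from independent uniform entry times $V_i$, so that $t_{ij}=V_i+a_j$ modulo $1$. Each $t_{ij}$ is uniform. The pooled distribution function is an average of $m$ uniform empirical distribution functions, so its expected supremum distance from the uniform one is $O(n^{-1/2})$. Hence (1.2) holds with probability tending to one when $K=o(n^{1/2})$, whatever the protocol. Let $\mathcal N(h)$ be the least number of arcs of length $h$ that cover the protocol.

**Corollary 1.** *For staggered entry under* (C1)–(C4),
$$
R\asymp\inf_{0<h\le1}\Big\{h^{2s}+\frac1{nh\,\mathcal N(h)}\Big\}.
$$

Let $m\ge n^{1/(2s)}$. An equally spaced protocol gives $R\asymp1/n$. A protocol inside an arc of length $n^{-1/(2s+1)}$ gives $R\asymp n^{-2s/(2s+1)}$, the rate for one visit per subject. For $m$ a power of two, take the left end points of the $m$ intervals at a stage of a self-similar Cantor set of dimension $\vartheta\in(0,1)$. Then $\mathcal N(h)\asymp\min(m,h^{-\vartheta})$ and
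$$
R\asymp n^{-2s/(2s+1-\vartheta)},
$$
with constants depending also on $\vartheta$.

### 4.2. Variance of the least squares spline

Let $L=0$ and $n_i\ge1$, and let $\mathbb G$ consist of the splines of a fixed degree on $K$ equal knot intervals. The estimator of Huang et al. (2004), written $\hat\beta^{LS}$, minimizes $\sum_in_i^{-1}\sum_j\{Y_{ij}-g(t_{ij})\}^2$ over $g\in\mathbb G$. Let $\pi_{i\nu}$ be the fraction of the visits of subject $i$ that fall in the $\nu$th knot interval. Constants in statements about $\hat\beta^{LS}$ may also depend on the degree, $M_1$ and $M_2$.

**Theorem 4.** (Spline Variance) *Let $L=0$, assume* (C1)–(C3), *and let the times be fixed and satisfy* (1.2). *Then*
$$
E\int_0^1(\hat\beta^{LS}-E\hat\beta^{LS})^2\lesssim\frac K{n^2}\sum_i\sum_\nu\pi_{i\nu}^2.
$$
*If $Z_i$ is a standard normal random intercept, the reverse inequality also holds. If in addition the $e_{ij}$ are normal, the integral is at least half its mean with probability at least $1/12$.*

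Take $t_{ij}=\{(i-1)m+j-1/2\}/(nm)$, with $m\to\infty$, $K\to\infty$ and $K\log K/n\to0$. The pooled times form an equally spaced grid, so (1.2) holds. Each subject meets at most two knot intervals, so the variance term under a random intercept has order $K/n$. With normal errors it is therefore not $O_P\{1/n+K/(nm)\}$.

This contradicts Remarks 3.1 and 3.2 of Huang et al. (2004), as applied to their Theorem 2. Their theorem for independent times is unaffected. Its proof uses independence within a subject, in their Lemma A.4, and (1.2) does not replace that step.

### 4.3. Short follow-up with smooth errors

The least favorable errors in Section 3 can oscillate rapidly. We now exclude this.

(C5) The covariates do not depend on time, and $E\{Z_i(t)-Z_i(t')\}^2\le M|t-t'|^{2\alpha}$ for all $t,t'$.

Let $R_\alpha$ be the minimax integrated risk under (C1)–(C5). Call a design an *$(m,\delta)$ design* if each subject has between $1$ and $m$ visits, all within an interval of length $\delta$.

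One example is the *window design*. Draw $V_{i0}$ uniformly from $[0,2]$ and $V_{i1},\ldots,V_{im}$ uniformly from $[0,\delta]$, all independently. Let $t_{ij}$ be the distance from $V_{i0}+V_{ij}$ to the nearest even integer. The visits are then scattered over a randomly placed window, reflected at $0$ and $1$, and each $t_{ij}$ is uniform.

**Theorem 5.** (Short Follow-up) *Assume* (C1)–(C5) *with $0<\alpha\le\min(s,1)$. For $m\ge1$ and $0<\delta\le1$, put*
$$
\psi=(nm)^{-2s/(2s+1)}+\min\Big\{n^{-2s/(2s+1)},\ \frac{\delta^\alpha+m^{-1/2}}{n\delta}\Big\}.
$$

(i) *Every $(m,\delta)$ design has $R_\alpha\gtrsim\psi$.*

(ii) *The window design has $R_\alpha\lesssim\psi$.*

(iii) *Let $L=0$. For any $(m,\delta)$ design and any nonrandom $K$ such that* (1.2) *holds with probability at least $1/2$, the maximum integrated risk of $\hat\beta^{LS}$ is $\gtrsim\min\{n^{-2s/(2s+1)},1/(n\delta)\}$.*

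If $\alpha<1$ and $\delta\to0$, no number or placement of visits gives risk of order $1/n$. If $\alpha=1\le s$, the window design does so once $m\ge\max(\delta^{-2},n^{1/(2s)})$, however small $\delta$ is.

The exponential covariance used in the simulation of Huang et al. (2004) has $\alpha=1/2$. For that class, take the window design with $s=2$, $\delta=n^{-1/5}$ and $m\asymp n^{1/4}$. Their Remark 3.2 would give the rate $n^{-1}$. The minimax rate is $n^{-9/10}$, and the splines in (iii) cannot improve on $n^{-4/5}$. Accounting for correlation improves constants when clusters are bounded (Wang (2003)); here it changes the exponent.

**Remark 4.1.** Theorem 5 finds the best $(m,\delta)$ design and its risk, up to constants. Unlike Theorems 1–3, it does not evaluate the risk of every design, and the estimator in (ii) uses the law of the window design and the value of $\alpha$. That estimator obtains low frequencies from response levels and high frequencies from within-subject differences. Summarizing a short record by a level and a slope is an idea found in Dawson and Müller (2018).

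## Appendix. Proofs

### A.1. Notation and standard facts

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$. For symmetric matrices, $A\preceq B$ means that $B-A$ is nonnegative definite, and $\mathrm{Id}$ is the identity. Put $\epsilon_{ij}=Z_i(t_{ij})+e_{ij}$. On any subinterval of $[-1,1]$ of length at least $1/2$, the supremum of $|\sum_{k\le r}p_ku^k|$ is $\asymp|p|$.

In all minimax lower bounds, $X_{i1},\ldots,X_{iL}$ are independent random signs that are constant in time, the $e_{ij}$ are standard normal, and all coefficients other than $\beta_l$ vanish. Symbols $\xi$ with subscripts denote independent standard normal variables, drawn afresh for each subject. We use three facts.

*Shifts.* Condition on the times and covariates. Suppose a change in $\beta_l$ has the same effect on a subject's responses as translating the standard normal variables behind its errors by a vector $x$. That subject then contributes at most $|x|^2/2$ to the conditional Kullback–Leibler divergence. The factor $X_{il}=\pm1$ changes only the sign of $x$. The divergence for the full data is the expectation of the conditional one.

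*Testing.* If two laws have divergence at most $\kappa$, every test between them has average error probability at least $e^{-\kappa}/4$ (Tsybakov (2009, Lemma 2.6)). Let $\beta_l=\sum_\nu\theta_\nu g_\nu$, where $\theta_\nu\in\{0,1\}$ and the $g_\nu$ are nonzero on disjoint sets. If changing $\theta_\nu$ alone always gives divergence at most $\kappa_\nu$, Assouad's argument yields
$$
\max_\theta E\|\check\beta-\beta_l\|^2\ge\frac1{16}\sum_\nu\|g_\nu\|^2e^{-\kappa_\nu}.\tag{A.1}
$$

*Bumps.* Let $g_\nu=aw_\nu^s\Phi_\nu((\cdot-t_\nu)/w_\nu)$ be nonzero on disjoint sets, where $w_\nu\le1$ and the derivatives of $\Phi_\nu$ of orders $0,\ldots,r+1$ are bounded by a constant. Then
$$
|g_\nu^{(r)}(t)-g_\nu^{(r)}(t')|\lesssim aw_\nu^{s-r}\min(1,|t-t'|/w_\nu)\le a|t-t'|^{s-r}.
$$
At most two bumps are involved at any two points. So every combination with coefficients in $[-1,1]$ satisfies (C4) when $a$ is small. From now on $a$ is such a small constant.

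### A.2. Two lemmas

The first lemma says that the approximation error can be made small wherever a prescribed polynomial is small.

**Lemma A.1.** *Let $I\subset[0,1]$ be a closed interval of length $|I|$, let $g$ satisfy* (C4), *and let $P$ be a polynomial of degree at most $r$ with $\sup_I|P|=1$. There is a polynomial $Q$ of degree at most $r$ such that $|g-Q|\le2M|I|^s|P|$ on $I$.*

**Proof.** Rescale $I$ to $[0,1]$ and subtract from $g$ its Taylor polynomial of degree $r$ at $0$. We may then assume $|g^{(r)}|\le M|I|^s$. If $r=0$, then $|P|\equiv1$ and $Q=0$ suffices.

Otherwise let $\zeta_1,\ldots,\zeta_{r'}$, $r'\le r$, be the complex roots of $P$, and let $x_k$ be the point of $[0,1]$ nearest to $\zeta_k$. For $u,u_0\in[0,1]$,
$$
|u-x_k|\,|u_0-\zeta_k|\le\min(1,|u-\zeta_k|)\,(1+|u-\zeta_k|)\le2|u-\zeta_k|.
$$
Choose $u_0$ with $|P(u_0)|=1$, multiply over $k\le r'$, and set $x_k=0$ for $r'<k\le r$. This gives $\prod_{k\le r}|u-x_k|\le2^r|P(u)|$. Let $Q$ be the Hermite interpolant of $g$ at $x_1,\ldots,x_r$. The interpolation remainder formula gives
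$$
|g(u)-Q(u)|\le\frac{M|I|^s}{r!}\prod_{k\le r}|u-x_k|\le\frac{2^r}{r!}M|I|^s|P(u)|,
$$
and $2^r/r!\le2$. ∎

The next lemma adapts a leave-one-out argument of Mourtada and Rosasco (2022).

**Lemma A.2.** *Let $(G_i,y_i)$ be independent pairs, where $G_i$ is a $D\times D$ matrix with $0\preceq G_i\preceq B\,\mathrm{Id}$ and $y_i\ge0$. Put $S=\mathrm{Id}+\sum_iG_i$. Then $ES^{-1}\preceq(1+B)D(ES)^{-1}$ and $E(y_iS^{-1})\preceq(1+B)Ey_i\,ES^{-1}$.*

**Proof.** Let $S_i=S-G_i$. Since $G_i\preceq BS_i$, we have $S^{-1}\preceq S_i^{-1}\preceq(1+B)S^{-1}$. Independence of $S_i$ and $(G_i,y_i)$ gives the second claim, and also
$$
E\operatorname{tr}(S^{-1}EG_i)\le E\operatorname{tr}(S_i^{-1}G_i)\le(1+B)E\operatorname{tr}(S^{-1}G_i).
$$
Sum over $i$ and add $E\operatorname{tr}S^{-1}$. The nonnegative definite matrix $(ES)^{1/2}E(S^{-1})(ES)^{1/2}$ then has trace at most $(1+B)D$, which proves the first claim. ∎

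### A.3. Proof of Theorem 1: Pointwise risk

**Lemma A.3.** *Suppose the times are fixed and $0<h\le1$. Let $I=[t-h,t+h]\cap[0,1]$ and $\hat Q_l(t')=\sum_k\hat\gamma_{lk}\{(t'-t)/h\}^k$. Then*
$$
E\{\hat\beta_l(t;h)-\beta_l(t)\}^2\lesssim v(t,h)\{1+h^{2s}\lambda(t,h)\},\tag{A.2}
$$
$$
E\sup_I(\hat Q_l-\beta_l)^2\lesssim h^{2s}+1/\lambda(t,h).\tag{A.3}
$$

**Proof.** Write $\lambda=\lambda(t,h)$. Let $p$ be a unit vector with $\mathcal I_{t,h}(p)=\lambda$, and put $P(t')=\sum_kp_k\{(t'-t)/h\}^k$. As $h\le|I|\le2h$, we have $\sup_I|P|\asymp1$. Lemma A.1 supplies polynomials $Q_0,\ldots,Q_L$ with
$$
|\beta_{l'}-Q_{l'}|\lesssim h^s|P|\quad\text{on }I,\qquad l'=0,\ldots,L.\tag{A.4}
$$
They are bounded on $I$, so their coefficient vector $\gamma^*$ in the parametrization (2.4) satisfies $|\gamma^*|\lesssim1$.

Let $\mathbf U$ have rows $\{X_i(t_{ij})\otimes z_{ij}\}'$ for $j\in F_i$, and let $S=\mathrm{Id}+\mathbf U'\mathbf U$. Let $\rho$ and $\tilde\epsilon$ have entries $\varphi(u_{ij})X_i'(t_{ij})(\beta-Q)(t_{ij})$ and $\varphi(u_{ij})\epsilon_{ij}$. Then
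$$
\hat\gamma-\gamma^*=S^{-1}(\mathbf U'\rho-\gamma^*)+S^{-1}\mathbf U'\tilde\epsilon.
$$
By (A.4) and (2.3), $|\rho|^2\lesssim h^{2s}\sum_ip'A_ip\lesssim h^{2s}\lambda$. For any vector $w$, the Cauchy–Schwarz inequality gives
$$
\{w'S^{-1}(\mathbf U'\rho-\gamma^*)\}^2\le w'S^{-1}w\,(|\rho|^2+|\gamma^*|^2).
$$
The vector $\tilde\epsilon$ is centered and independent of $\mathbf U$. Its covariance matrix is block diagonal, with blocks of order at most $r+1$ and diagonal entries at most $2M$. So $w'S^{-1}\mathbf U'\tilde\epsilon$ has conditional variance at most $2M(r+1)w'S^{-1}w$.

By (C2), $ES\succeq M^{-1}\mathrm{Id}\otimes(\mathrm{Id}+\sum_iA_i)$, and the contribution of each subject to $S$ is bounded by a constant. Taking $w$ to be a coordinate vector and using Lemma A.2 and (2.3), we get
$$
E(\hat\gamma_{lk}-\gamma_{lk}^*)^2\lesssim(1+h^{2s}\lambda)\max_{q\ne0}\frac{q_k^2}{\mathcal I_{t,h}(q)}.
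$$
The maximum is at most $1/\lambda$, and together with (A.4) this proves (A.3). For $k=0$ the maximum equals $v(t,h)$. Moreover,
$$
\{\gamma^*_{l0}-\beta_l(t)\}^2\lesssim h^{2s}p_0^2\le h^{2s}\lambda\,v(t,h).
$$
This proves (A.2). ∎

*Lower bound.* Consider any design and put $h=b(t)$. Choose $p$ with $\mathcal I_{t,h}(p)=1$ and $p_0^2=v(t)$. By (2.2), $|p|\le h^s$. Hence $g=a\,p'z((\cdot-t)/h)$ satisfies (C4), and $g(t)^2=a^2v(t)$. Define
$$
Z(t')=\sum_{\nu\in\mathbb Z}\xi_\nu2^\nu g(t')\,1\{2^{-\nu-1}<|g(t')|\le2^{-\nu}\}.
$$
At most one term is nonzero at each point, so $EZ^2(t')\le1$.

Adding $g$ at the visits of subject $i$ is the same as adding $2^{-\nu}$ to $\xi_\nu$ for each $\nu$ whose level set contains a visit. Each such $\nu$ has $2^{-\nu}<2\max_j|g(t_{ij})|$. The squared length of the shift is thus at most $(16/3)\max_jg^2(t_{ij})$. The divergence between $\beta_l=0$ and $\beta_l=g$ is at most
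$$
\frac83\sum_iE\max_jg^2(t_{ij})\le\frac83a^2.
$$
The testing bound now gives $R(t)\gtrsim v(t)$.

*Upper bound.* Given the times, (A.2) and (2.2) bound the conditional risk of $\hat\beta_l(t)$ by a constant times $\hat v(t)$. It remains to show that $E\hat v(t)\lesssim v(t)$.

Apply the lower bound just proved to the fixed design formed by the observed times, and compare it with (A.2). For every $h\in(0,1]$, this gives
$$
\hat v(t)\lesssim\hat v(t,h)\{1+h^{2s}\hat\lambda(t,h)\}.
$$
Take $h=b(t)$, let $p$ be a unit minimizer of $\mathcal I_{t,h}$, and put $y_i=\max_j(p'z_{ij})^2$. Then $\hat\lambda(t,h)\le1+\sum_iy_i$, and the right side has mean $\lambda(t,h)$. Let $S_0=\mathrm{Id}+\sum_iA_i$ and $\iota=(1,0,\ldots,0)'$. By (2.3), $\hat v(t,h)\asymp\iota'S_0^{-1}\iota$ and $v(t,h)\asymp\iota'(ES_0)^{-1}\iota$. The two parts of Lemma A.2 give
$$
E\hat v(t)\lesssim v(t,h)\{1+h^{2s}\lambda(t,h)\}=2v(t).\qquad∎
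$$

### A.4. Proof of Theorem 2 and Corollary 1: Integrated risk

Define
$$
\ell(t)=\inf\{h>0:h^{2s}(1+N(t,h))\ge1\}\in(0,1].
$$
Since $N(t,h)$ is nondecreasing in $h$, the last integrand in Theorem 2 lies between $\ell(t)^{2s}$ and $2\ell(t)^{2s}$. Since $N(t',h+|t-t'|)\ge N(t,h)$, we have $|\ell(t)-\ell(t')|\le|t-t'|$. Theorem 1 gives $R\lesssim\int v\le\int b^{2s}$, with the first bound attained by $\hat\beta_l$. It suffices to prove
$$
\int_0^1b^{2s}\lesssim\int_0^1\ell^{2s}\lesssim R.\tag{A.5}
$$

Fix $t$, write $b=b(t)$, and let $p$ be a unit minimizer of $\mathcal I_{t,b}$. The set $\{u:|u|\le1/2,\ t+ub\in[0,1]\}$ is an interval of length at least $1/2$. So $|p'z(u)|$ exceeds a positive constant at some point of this set. The function $p'z$ also has a bounded derivative. Hence there are a constant $c_1\in(0,1]$ and a point $t'\in[0,1]$ with $|t'-t|\le b/2$ such that $|p'z_{ij}|\ge c_1$ whenever $|t_{ij}-t'|<c_1b$. It follows that
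$$
c_1^2\{1+N(t',c_1b)\}\le\mathcal I_{t,b}(p)=b^{-2s}.
$$
Thus $\ell(t')\ge c_2b$, where $c_2\le c_1$ is a positive constant with $c_2^{2s}<c_1^2$.

By the Lipschitz property, $\ell\ge c_2b/2$ on a subinterval of $[t-b,t+b]\cap[0,1]$ of length at least $c_2b/2$. Therefore $b(t)^s$ is at most a constant times the Hardy–Littlewood maximal function of $\ell^s1_{[0,1]}$ at $t$. The maximal operator is bounded on $L_2$, which proves the first inequality in (A.5).

For the second, cover $[0,1]$ by the open intervals with center $t$ and length $\ell(t)$. By compactness and the Vitali covering lemma, there are finitely many disjoint ones, with centers $t_\nu$ and lengths $\ell_\nu$, whose threefold dilations cover $[0,1]$. On the $\nu$th dilation $\ell\le5\ell_\nu/2$, so $\int\ell^{2s}\lesssim\sum_\nu\ell_\nu^{2s+1}$. Put
$$
\varphi_\nu=\varphi(2(\cdot-t_\nu)/\ell_\nu),\qquad g_\nu=a\ell_\nu^s\varphi_\nu,\qquad Z=\sum_\nu\xi_\nu\varphi_\nu.\tag{A.6}
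$$
Adding $g_\nu$ amounts to shifting $\xi_\nu$ by $a\ell_\nu^s$, and matters only for subjects seen in the $\nu$th interval. Hence $\kappa_\nu\le a^2\ell_\nu^{2s}N(t_\nu,\ell_\nu/2)/2\lesssim1$. Since $\|g_\nu\|^2\gtrsim\ell_\nu^{2s+1}$, (A.1) completes the proof of Theorem 2.

For Corollary 1, $N(t,h)/n$ is the measure of a union of translates, by the $-a_j$, of one arc of length between $h$ and $2h$. This measure is at most $3h\mathcal N(h)$. A maximal $h$-separated subset of the protocol has at least $\mathcal N(h)/2$ points, so the measure is at least $h\mathcal N(h)/2$. Finally, the infimum in the corollary is at most $2$, so replacing $1+N$ by $N$ does not change its order. ∎

### A.5. Proof of Theorem 3: Uniform error

Let $\hat N(I)$ be the observed number of subjects with a visit in $I$. It is a sum of independent indicators with mean $N(I)$, so $Ee^{-y\hat N(I)}\le e^{-yN(I)/2}$ for $0\le y\le1$. Below, $k\ge1$ is a large integer depending on $\eta$.

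*Upper bound.* We use the median device of Nemirovsky and Yudin (1983). Let $J=2^{-k}J_*$. If $J<8(r+1)$, the zero estimator suffices. Otherwise fix one of the $J$ cells, let $t$ be its midpoint, and put $h=8(r+1)/J$. The interval $[t-h/2,t+h/2]$ contains $r+1$ pairwise nonadjacent cells. Fix such cells, and let $N_0$ be the smallest of their counts $\hat N$.

Put $n_0=\lceil J^{2s}\rceil$ and $q=\lfloor N_0/\{(r+1)n_0\}\rfloor$. Choosing subjects one at a time, we can form $qn_0$ disjoint $(r+1)$-tuples, each having one member seen in each of these cells. Divide the tuples into $q$ groups of $n_0$. Each tuple supplies $r+1$ values of $u_{ij}$ in $[-1/2,1/2]$ that are separated by a constant. So every group, regarded as a fixed design, has $\lambda(t,h)\gtrsim J^{2s}$.

By (A.3) and Markov's inequality, for a large constant $C'$, the polynomial fitted to one group has error above $C'J^{-s}$ on our cell with conditional probability at most $(2e)^{-2}$. Use the pointwise median of the $q$ polynomials, or zero if $q=0$. The median can fail only if at least half the groups fail. Its conditional failure probability is therefore at most $2^q(2e)^{-q}=e^{-q}$.

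Each cell enters a bounded number of these constructions. Taking expectations and summing, the total failure probability is at most a constant times
$$
\sum_{\nu=1}^J\exp\{-c_3J^{-2s}N(I_\nu)\}
$$
for a constant $c_3>0$. Each $I_\nu$ contains one of the $J_*$ finer cells. With $y=c_34^{ks}\ge1$, the sum is thus at most $\Xi(J_*)^y\le2^{-y}$. Take $k$ large.

*Lower bound.* Let $J=2^{k+1}J_*$. By monotonicity of $N$, $\Xi(J)\ge2^k\Xi(2J_*)>2^{k-1}$. Use (A.6) on the $J$ cells, with $\ell_\nu=1/J$ and $a^2\le\eta/2$, and let $\theta$ be uniform on $\{0,1\}^J$. Put $x_\nu=J^{-2s}N(I_\nu)$.

The conditional divergence for $\theta_\nu$ is at most $\hat\kappa_\nu=a^2J^{-2s}\hat N(I_\nu)/2$, and $P(\hat\kappa_\nu>x_\nu)\le\eta/4$. Apply Markov's inequality to $\sum_\nu e^{-x_\nu}1\{\hat\kappa_\nu>x_\nu\}$. With probability at least $1-\eta/2$, we obtain $\sum_\nu e^{-\hat\kappa_\nu}\ge\Xi(J)/2$.

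Given the times and covariates, the cells form independent experiments. So any rule recovers all of $\theta$ with conditional probability at most $\prod_\nu(1-e^{-\hat\kappa_\nu}/4)$. Its overall success probability is at most $\eta/2+e^{-\Xi(J)/8}$, which is at most $\eta$ for large $k$. An estimate with uniform error below $aJ^{-s}/2$ recovers $\theta$, and the claim follows. ∎

### A.6. Proof of Theorem 4: Spline variance

The B-splines $B_k$ of $\mathbb G$ are nonnegative, sum to one, and satisfy $\|\sum_k\gamma_kB_k\|^2\asymp|\gamma|^2/K$ (de Boor (1978)). By (1.2), the eigenvalues of their empirical Gram matrix are of order $1/K$. The normal equations then give
$$
\|\hat\beta^{LS}-E\hat\beta^{LS}\|^2\asymp K\sum_k\Big\{\frac1n\sum_i\frac1{n_i}\sum_jB_k(t_{ij})\epsilon_{ij}\Big\}^2.
$$
Put $b_{ik}=n_i^{-1}\sum_jB_k(t_{ij})$. The variance of $n_i^{-1}\sum_jB_k(t_{ij})\epsilon_{ij}$ is at most $2Mb_{ik}^2$ by Minkowski's inequality. It is at least $b_{ik}^2$ under the random intercept.

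By local support, each $b_{ik}$ is at most the sum of a bounded number of neighboring $\pi_{i\nu}$, and conversely. Hence $\sum_kb_{ik}^2\asymp\sum_\nu\pi_{i\nu}^2$, and independence of the subjects gives both bounds. A nonnegative quadratic form in centered normal variables has second moment at most three times its squared mean. The last claim follows from the Paley–Zygmund inequality. ∎

### A.7. Proof of Theorem 5: Short follow-up

Put $\tau=\delta^\alpha+m^{-1/2}$, so that $\delta\le\tau\le2$.

*Part* (i). Let $\varphi_1,\ldots,\varphi_J$ be the bumps in (A.6) for $J$ equal cells, and take $g_\nu=\omega\varphi_\nu$ with $\omega\le aJ^{-s}$. By (A.1) and Jensen's inequality,
$$
R_\alpha\gtrsim\omega^2\exp\Big(-J^{-1}\sum_\nu\kappa_\nu\Big).\tag{A.7}
$$
With $Z=0$ we have $\sum_\nu\kappa_\nu\le nm\omega^2/2$. The choice $J=\lceil(nm)^{1/(2s+1)}\rceil$ and $\omega=aJ^{-s}$ gives the first term of $\psi$.

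For the second term, take $J=\lfloor\min(n^{1/(2s+1)},\tau/\delta)\rfloor\ge1$ and $\omega=a(J/n)^{1/2}$. Let $\chi$ be the continuous piecewise linear function equal to $1$ on $[0,2]$ and to $0$ outside $(-1,3)$. For integers $0\le k\le1/\delta$, define
$$
w_{k\nu}(t)=\chi(t/\delta-k)\,\frac{\varphi_\nu(t)-\varphi_\nu(k\delta)}{J\delta},\qquad
Z=c_4\Big(\xi_0+\delta^\alpha\sum_{k,\nu}\xi_{k\nu}w_{k\nu}\Big).
$$
The $w_{k\nu}$ are bounded by a constant and have Lipschitz constants $\lesssim1/\delta$. At most eight of them are nonzero at any point. Thus $EZ^2(t)\lesssim c_4^2$ and
$$
E\{Z(t)-Z(t')\}^2\lesssim c_4^2\delta^{2\alpha}\min(1,|t-t'|/\delta)^2\le c_4^2|t-t'|^{2\alpha}.
$$
So (C3) and (C5) hold for a small constant $c_4$.

The visits of a subject lie in some interval $[k\delta,(k+2)\delta]$, on which $g_\nu=\omega\varphi_\nu(k\delta)+\omega J\delta\,w_{k\nu}$. Adding $g_\nu$ is therefore the same as shifting $\xi_0$, $\xi_{k\nu}$ and the $e_{ij}$ by
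$$
\frac{\omega\varphi_\nu(k\delta)}{c_4},\qquad\frac{\omega J\delta}{c_4\tau},\qquad\frac{\omega J\delta}{\tau\sqrt m}\,w_{k\nu}(t_{ij}),
$$
respectively. Since $J\delta\le\tau$ and $n_i\le m$, the squared length of this shift is $\lesssim\omega^2$. No shift is needed unless the subject visits the $\nu$th cell, and a subject visits at most $J\delta+2\le4$ cells. Hence $\sum_\nu\kappa_\nu\lesssim n\omega^2\lesssim J$. Now (A.7) gives $R_\alpha\gtrsim J/n$, as required.

*Part* (ii). Let $f_0=1$ and $f_k(t)=\sqrt2\cos(\pi kt)$ for $k\ge1$. Then $f_k(t_{ij})=f_k(V_{i0}+V_{ij})$. Integrating over $V_{i0}$ shows, first for these basis functions and then by continuity for all $f,g\in L_2$, that
$$
\tfrac12E\big[\{f(t_{i2})-f(t_{i1})\}\{g(t_{i2})-g(t_{i1})\}\big]=\sum_{k\ge1}\mu_k\langle f,f_k\rangle\langle g,f_k\rangle,\tag{A.8}
$$
where
$$
\mu_k=1-\Big\{\frac{\sin(\pi k\delta/2)}{\pi k\delta/2}\Big\}^2\asymp\min(1,k\delta)^2.
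$$

Suppose $m\ge2$, and put $m'=\lfloor m/2\rfloor$ and $k_0=\lceil\tau/\delta\rceil$. For $g\in L_2$, define
$$
g^-=\sum_{k\le k_0}\langle g,f_k\rangle f_k,\qquad g^+=\sum_{k>k_0}\mu_k^{-1}\langle g,f_k\rangle f_k,
$$
$$
\Lambda_i(g)=Y_{i1}g^-(t_{i1})+\frac1{m'}\sum_{j=1}^{m'}\tfrac12(Y_{i,2j}-Y_{i,2j-1})\{g^+(t_{i,2j})-g^+(t_{i,2j-1})\}.
$$
Any Borel version of $g^+$ may be used, since the times have densities. By (A.8), $E\{\Lambda_i(g)\mid X_i\}=\langle X_i'\beta,g\rangle$.

Let $\{\phi_\nu\}$ be an orthonormal basis of the splines of degree $r$ on $K$ equal intervals, and put $\Sigma=EX_iX_i'$. The statistic
$$
\hat G=\sum_\nu\phi_\nu\,\frac1n\sum_iX_i\Lambda_i(\phi_\nu)
$$
is unbiased for the projection of $\Sigma\beta$ on this space. Functions satisfying (C4) are approximated by these splines with error $\lesssim K^{-s}$ (Schumaker (1981, Theorem 6.27)). Hence
$$
E\|\hat G-\Sigma\beta\|^2\lesssim K^{-2s}+n^{-1}\sum_\nu E\Lambda_1^2(\phi_\nu).\tag{A.9}
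$$
The responses have bounded second moments given the times. So the first term of $\Lambda_1$ contributes $\lesssim\sum_\nu\|\phi_\nu^-\|^2\le k_0+1$ to the sum in (A.9).

For the second term, condition on $(V_{10},X_1,Z_1)$. The times are then i.i.d. with a density $q\le2/\delta$, supported in an interval of length at most $\delta$, and the $m'$ summands are i.i.d. Put
$$
W=X_1'\beta+Z_1,\qquad\bar W=\int Wq,\qquad H=(W-\bar W)q,\qquad\Omega=\int(W-\bar W)^2q.
$$
Each summand has conditional mean $\langle H,\phi_\nu^+\rangle$. We have $\|H\|^2\le2\Omega/\delta$. Since $\langle H,f_k\rangle$ is the covariance of $W$ and $f_k$ under $q$, we also have $\langle H,f_k\rangle^2\lesssim\Omega(k\delta)^2$. Bessel's inequality and $\mu_k^{-2}\lesssim1+(k\delta)^{-4}$ give
$$
\sum_\nu\langle H,\phi_\nu^+\rangle^2\le\sum_{k>k_0}\mu_k^{-2}\langle H,f_k\rangle^2\lesssim\Omega\Big(\frac1\delta+\frac1{k_0\delta^2}\Big).
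$$
By (C4), (C5) and $\alpha\le\min(s,1)$,
$$
E\Omega=\tfrac12E\{W(t_{11})-W(t_{12})\}^2\lesssim\delta^{2\alpha}.
$$
By (A.8), the expected conditional variances of the average of the $m'$ summands add up, over $\nu$, to at most a constant times
$$
\frac1m\sum_\nu\sum_{k>k_0}\mu_k^{-1}\langle\phi_\nu,f_k\rangle^2\lesssim\frac1m\Big(K+\frac1{k_0\delta^2}\Big).
$$
Altogether,
$$
\sum_\nu E\Lambda_1^2(\phi_\nu)\lesssim k_0+\delta^{2\alpha-1}+\frac{\tau^2}{k_0\delta^2}+\frac Km\lesssim\frac\tau\delta+\frac Km.
$$
With $K=\lceil(nm)^{1/(2s+1)}\rceil$, the bound (A.9) is $\lesssim(nm)^{-2s/(2s+1)}+\tau/(n\delta)$.

Alternatively, for any $m\ge1$, take $\Lambda_i(g)=Y_{i1}g(t_{i1})$ and $K=\lceil n^{1/(2s+1)}\rceil$. Then (A.9) is $\lesssim n^{-2s/(2s+1)}$. The better of the available choices gives $E\|\hat G-\Sigma\beta\|^2\lesssim\psi$.

Finally, let $\hat\Sigma$ be the Frobenius projection of $n^{-1}\sum_iX_iX_i'$ on $\{A:A\succeq M^{-1}\mathrm{Id}\}$. Its mean squared error is $\lesssim1/n\le\psi$, and
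$$
\hat\Sigma^{-1}\hat G-\beta=\hat\Sigma^{-1}\{(\hat G-\Sigma\beta)+(\Sigma-\hat\Sigma)\beta\}.
$$
So $\hat\Sigma^{-1}\hat G$ has integrated risk $\lesssim\psi$.

*Part* (iii). A subject meets at most $K\delta+2$ knot intervals, so $\sum_\nu\pi_{i\nu}^2\ge1/(K\delta+2)$. A standard normal random intercept satisfies (C3) and (C5). Applying Theorem 4 conditionally on the times shows that the maximum risk is $\gtrsim\min(K,1/\delta)/n$.

Next take $J=2\dim\mathbb G$ and $\beta_0=aJ^{-s}\sum_\nu\pm\varphi_\nu$ with independent random signs. The bumps are orthogonal and have equal norms, so the projection on $\mathbb G$ retains on average at most half of $\|\beta_0\|^2\asymp K^{-2s}$. The maximum risk is therefore also $\gtrsim K^{-2s}$. The two bounds together give the claim. ∎
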